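# The Sharp Filter Degree for Sobolev Approximation by Equivariant Message-Passing Interatomic Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the spherical harmonic degree that an equivariant message-passing potential needs to approximate energies and their derivatives in the mean. The architecture is the bilinear-readout network (BREMP) of Ming and Wang, with enough layers to cover the physical range. For $1<p<\infty$, filters of degree at most $L\ge1$ are universal in $W^{s,p}$ exactly when $sp\le c_L$, where $c_2=3$ and $c_L=3L-2$ otherwise. The threshold does not depend on the number of neighbors, and no genericity is assumed. In mean square, energies require degree one, forces degree two, and Hessians degree three. Beyond the threshold, a smooth three-body potential has an error floor that no width, radial basis, or nonlinearity removes. The main step identifies $c_L$ as the codimension of the neighbor shells that cannot be recovered smoothly from their moments of degree at most $L$.

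## 1. Introduction

Equivariant interatomic potentials see bond directions through spherical harmonics of degree at most $L$. This degree strongly affects their cost and is kept small in practice. The models are commonly fitted to mean-square errors of energies and forces, whereas their approximation theory mostly concerns uniform errors of energies.

Dym and Maron [8] proved universality on fully connected point clouds with unbounded degree. Hordan et al. [11] gave sufficient degrees quadratic in the number of points or, under an overlap condition, in the number of neighbors. Dym et al. [7] showed that vector features suffice when all pairs interact over several layers. On sparse graphs, vector features separate generic configurations [19].

Ming and Wang [14] treat atomic energies of a prescribed range on a cutoff graph. They prove uniform approximation with filter degree $\kappa$ when at most $\kappa$ neighbors of any atom lie at a common distance. Almost every configuration has $\kappa=1$, while the worst case has $\kappa$ equal to the number of neighbors. They leave the approximation of forces and higher derivatives open.

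Neither extreme settles the question for mean errors. Two equidistant neighbors can be turned about their bisector without changing any moment of degree at most one. Such pairs have probability zero. However, they form a hypersurface, and a square-integrable gradient controls the values of a function there. Pozdnyakov et al. [16, 17] observed that degenerate manifolds of descriptors can impair learning. The question is which degeneracies obstruct approximation in a given norm.

Define
$$
c_L=\begin{cases}3,&L=2,\\ 3L-2,&L=1\text{ or }L\ge3.\end{cases}
$$
The following summarizes Theorems 4.5 and 5.2.

**Main result.** *Consider configurations in which $T$ layers reach every atom within the physical range. Let $s\ge0$ be an integer and $1<p<\infty$. If $sp\le c_L$, then $T$-layer BREMPs of filter degree at most $L$ approximate every $C^s$ atomic energy in $W^{s,p}$ on compact sets. If $sp>c_L$, they fail to approximate even the total energy of a smooth three-body potential. The failure persists for arbitrary nonlinear layers, provided the first layer has filter degree at most $L$.*

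The shell multiplicity criterion of [14] excludes a set of codimension $L$. We show that it suffices to exclude a set of codimension $c_L$, and that this is optimal. To our knowledge, neither this codimension nor the resulting threshold was known.

Several ingredients come from earlier work. The separation of shells and the transport of features by moments follow [14]. Regular polygons are a familiar obstruction for low degrees [4, 11, 12]. Hirao et al. [10] show that the smallest signed configurations on a sphere with vanishing moments are planar and, for equal absolute weights, consist of two regular polygons. We must control configurations of every size. For this we use Cayley–Bacharach duality [9] and a version of the tangent-space method for secant varieties [5]. The relation between codimension, traces, and capacity is classical [1].

Section 2 fixes the setting. Section 3 bounds the dimension of the exceptional shells. Section 4 proves approximation, and §5 proves the matching lower bound. Section 6 discusses the scope of the results. Appendix A contains a lemma on critical points.

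## 2. Setting and network architectures

### 2.1. Configurations and target functions

Consider $N$ atoms with fixed types $z_j$ from a finite set. Their positions $\boldsymbol r_j$ are distinct and range over an open set $\mathcal X_N\subset\mathbb R^{3N}$. Write $\Delta_{jk}=\boldsymbol r_k-\boldsymbol r_j$ and $r_{jk}=|\Delta_{jk}|$. Let $B_r$ be the open ball of radius $r$ about the origin.

Fix a layer cutoff $r_c$, a physical range $R_c\ge r_c$, and a depth $T\ge1$. The *neighbor graph* joins atoms with $r_{jk}<r_c$. A configuration is *covered* if any two atoms with $r_{jk}<R_c$ are joined by a path of at most $T$ edges. This is the coverage condition of [14]. We impose no bound on the number of neighbors.

**Definition 2.1 (Targets).** The class $\mathcal F^s_{R_c}$ consists of the $O(3)$-invariant atomic energies
$$
\varepsilon_j=\varepsilon\bigl(z_j,\{(\Delta_{jk},z_k):0<r_{jk}<R_c\}\bigr)
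$$
that are $C^s$ on $\mathcal X_N$ for every $N$ and every assignment of types. The total energy is $E=\sum_j\varepsilon_j$.

### 2.2. Networks

A BREMP [14, Definition 2.7] starts from scalar features $h_j^{[0]}$ that depend on $z_j$. Each of its $T$ layers adds to $h_j$ an equivariant affine combination of convolutions
$$
\sum_{k\ne j}R(r_{jk})\Bigl(Y^{(l_f)}(\Delta_{jk}/r_{jk})\otimes h_k^{(l_i)}\Bigr)^{(l_o)} .
$$
Here $Y^{(l_f)}$ is the vector of spherical harmonics of the *filter degree* $l_f$, and the outer superscript denotes a Clebsch–Gordan projection. A bilinear network maps $h_j^{[T]}$ to the atomic energy $\varepsilon_{\theta,j}$, and $E_\theta=\sum_j\varepsilon_{\theta,j}$.

Each radial function is a fixed envelope, positive below $r_c$ and zero beyond it, times a free continuous profile. Thus every $R\in C_c^\infty(0,r_c)$ is allowed. We use two facts from [14].

- **(B1)** Networks of equal depth can run in parallel on separate channels. A further layer of filter degree at most $L$ can retain $h_j$ and append all components of finitely many tensors $\sum_kR(r_{jk})Y^{(l)}\otimes h_k$ with $l\le L$. This is the construction in [14, Lemma 3.5].
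- **(B2)** The readout can realize every $SO(3)$-invariant polynomial of the features [14, Proposition 4.2].

The lower bound applies to a larger class.

**Definition 2.2 (Input degree).** A $T$-layer network has *input degree* at most $L$ if $h_j^{[1]}$ is a function of $z_j$ and of sums
$$
\sum_{0<r_{jk}<r_c}R(r_{jk},z_j,z_k)\,Y^{(l)}(\Delta_{jk}/r_{jk}),\qquad l\le L.
$$
Each later feature may be any function of $h_j$ and $\{(\Delta_{jk},h_k):0<r_{jk}<r_c\}$. The atomic energy may be any function of $h_j^{[T]}$.

### 2.3. Sobolev universality

For compact $K\subset\mathcal X_N$, set $\|u\|_{s,p,K}=\sum_{i=0}^s\|D^iu\|_{L^p(K)}$, using the Euclidean norm on derivative tensors. Only networks with $C^s$ total energy are considered.

**Definition 2.3.** A family of networks is *$W^{s,p}$-universal* if $\inf_\theta\|E_\theta-E\|_{s,p,K}=0$ for every $\varepsilon\in\mathcal F^s_{R_c}$, every $N$ and assignment of types, and every compact set $K$ of covered configurations.

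The case $s=1$, $p=2$ measures energies and forces in mean square.

## 3. Exceptional shells

Let $P$ be the ring of real polynomial functions on $S^2$. Its subspace $P_k$ of degree at most $k$ has dimension $(k+1)^2$, and we set $P_k=0$ for $k<0$. Fix $L\ge1$.

**Definition 3.1 (Exceptional tuples).** A tuple $X=(x_1,\dots,x_n)$ of distinct points of $S^2$ is *exceptional* if one of the following identities holds for all $f\in P_L$.

- **(E1)** $\sum_a w_af(x_a)=0$, for some nonzero numbers $w_a$.
- **(E2)** $\sum_af(x_a)=\sum_af(y_a)$, for some $n$ distinct points $y_a\in S^2$ outside $X$.
- **(E3)** $\sum_a df(x_a)v_a=0$, for some nonzero tangent vectors $v_a$.

Let $\Omega_n=\{\rho X:\rho>0,\ X\text{ exceptional}\}\subset\mathbb R^{3n}$.

These sets are semialgebraic. We use the standard facts on fiber dimension, semialgebraic choice, and generic smoothness [3].

### 3.1. Functionals that vanish in low degree

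Write $Jf=x\times\nabla f$. Its components $J_1,J_2,J_3$ generate rotations, preserve each $P_k$, and are skew-symmetric in $L^2(S^2)$. We need three algebraic facts.

- **(A1)** $P$ is a unique factorization domain [20], and degrees add under multiplication.
- **(A2)** Suppose an ideal $I$ contains coprime elements $g,h$ of degrees $\alpha,\beta\ge1$. Then $\dim P/I\le2\alpha\beta$, and $P_k\to P/I$ is onto for $k\ge\alpha+\beta-1$. If $\dim P/I=2\alpha\beta$, then $I\cap P_k=gP_{k-\alpha}+hP_{k-\beta}$ for all $k$.
- **(A3)** If $f$ is critical along an arc on which an irreducible $\gamma\in P$ vanishes, then $f=c+\gamma^2u$ with $c\in\mathbb R$ and $u\in P$.

Fact (A2) is the standard description of a complete intersection on the projective quadric. The homogenizations of $g,h$ form a regular sequence, whose quotient has Hilbert series $(1+t)(1-t^\alpha)(1-t^\beta)/(1-t)^3$.

For (A3), note that $\gamma$ divides every polynomial vanishing on the arc, by (A2). Hence $f-c=\gamma u_1$, and $\gamma$ divides each $u_1J_i\gamma$. If it divided every $J_i\gamma$, comparison of degrees would give $J_i\gamma=c_i\gamma$. Skew-symmetry would then make $\gamma$ constant. Therefore $\gamma$ divides $u_1$.

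Each of (E1)–(E3) provides a nonzero functional $\lambda$ on $P$ that vanishes on $P_L$. Set
$$
I=\{f:\lambda(fP)=0\},\qquad I_k=I\cap P_k,\qquad \ell=\dim P/I .
$$
For (E1) and (E2), $I$ is the ideal of the points involved. For (E3), it is defined by $f(x_a)=df(x_a)v_a=0$. Thus $\ell=n$ in the first case and $\ell=2n$ in the others. Let $g$ be a nonzero element of $I$ of least degree, and denote this degree by $\alpha\ge1$.

**Lemma 3.2.** *For every integer $1\le t\le\alpha$, we have $\ell\ge2t(L+2-t)$. If equality holds, then $t=\alpha\le(L+2)/2$, and there is an $h$ of degree $\beta=L+2-\alpha$, coprime to $g$, such that $I_k=gP_{k-\alpha}+hP_{k-\beta}$ for all $k$.*

*Proof.* Put $H(k)=\dim P_k/I_k$. The pairing $(u,v)\mapsto\lambda(uv)$ is nondegenerate on $P/I$, and the images of $P_k$ and $P_{L-k}$ are orthogonal. Hence
$$
H(k)+H(L-k)\le\ell. \tag{3.1}
$$
If $\alpha>(L+2)/2$, take $k=\lfloor L/2\rfloor+1<\alpha$. Then
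$$
\ell\ge(k+1)^2+(L-k+1)^2>(L+2)^2/2\ge2t(L+2-t).
$$
We may therefore assume $\alpha\le\beta=L+2-\alpha$.

Suppose $h\in I$ is not divisible by $g$. Let $\gamma=\gcd(g,h)$ have degree $e<\alpha$. Since $\gamma\notin I$, the functional $\lambda(\gamma\,\cdot)$ is nonzero. It vanishes on $P_{L-e}$ and on the ideal $(g/\gamma,h/\gamma)$. By (A2), $L-e\le\alpha+\deg h-2e-2$, so
$$
\deg h\ge\beta+e. \tag{3.2}
$$
Thus $I_{\beta-1}=gP_{\beta-1-\alpha}$, and (3.1) gives
$$
\ell\ge H(\beta-1)+H(\alpha-1)=\beta^2-(\beta-\alpha)^2+\alpha^2=2\alpha\beta .
$$
This proves the inequality, since $t(L+2-t)$ is strictly increasing for $t\le\alpha$.

Equality forces $t=\alpha$. In that case (3.1) gives
$$
H(\beta)\le2\alpha\beta-(\alpha-1)^2=\dim(P_\beta/gP_{\beta-\alpha})-1.
$$
Some $h\in I_\beta$ is therefore not divisible by $g$. By (3.2), it has degree $\beta$ and is coprime to $g$. Now apply (A2). ∎

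In particular,
$$
\ell\ge2L+2,\qquad \alpha\ge2\Rightarrow\ell\ge4L,\qquad \alpha\ge3\Rightarrow\ell\ge6L-6. \tag{3.3}
$$

### 3.2. Tangent estimates

For a solution of (E2) or (E3), let $C_\lambda$ be the space of $f\in P_L$ with mean zero and $J_1f,J_2f,J_3f\in I$.

**Lemma 3.3.** *Consider a semialgebraic family of solutions of (E2) or (E3) with $\dim C_\lambda\le m$. The tuples $X$ that occur form a set of dimension $d\le4n-L(L+2)+m$.*

*Proof.* Choose a $d$-dimensional manifold of tuples $X$ on which the $y_a$, or the $v_a$, can be selected smoothly. Fix a point of this manifold, and let $(\dot x_a)$ be any tangent vector there.

For (E2), let $U$ consist of the mean-zero $f\in P_L$ that are critical at all $y_a$. Differentiating (E2) gives $\sum_adf(x_a)\dot x_a=0$ for $f\in U$.

For (E3), let $U$ consist of those critical at all $x_a$. Differentiation gives $\sum_a\operatorname{Hess}f(x_a)(v_a,\dot x_a)=0$ for $f\in U$.

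In both cases we obtain a linear map from $U$ to the conormal space, which has dimension $2n-d$. Its kernel is $C_\lambda$, because the rotation fields span every tangent plane. Since $\dim U\ge L(L+2)-2n$, the claim follows. ∎

**Lemma 3.4.** *Let $L\ge3$ and $\alpha\in\{2,3\}$. A solution of (E2) or (E3) with $n=\alpha(L+2-\alpha)$ satisfies*
$$
\dim C_\lambda\le(L-\alpha+1)^2-(L-\alpha+2)+3(\alpha-2).
$$

*Proof.* The equality case of Lemma 3.2 applies, and in particular $\alpha\le L-1$. For $f\in C_\lambda$, write $Jf=gA+hB$ with $A\in P_{L-\alpha}^3$ and $B\in P_{\alpha-2}^3$. Coprimality makes $B$ unique.

Since $x\cdot Jf=0$, the polynomial $g$ divides $x\cdot B$. The latter has degree less than $\alpha$, so $x\cdot B=0$. For $\alpha=2$ this gives $B=0$, and for $\alpha=3$ it gives $B=\omega\times x$ with $\omega\in\mathbb R^3$. The subspace $C'\subset C_\lambda$ defined by $B=0$ therefore has codimension at most $3(\alpha-2)$.

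Let a bar denote the average over rotations about $e_3$. The average is a polynomial in the height $z=x\cdot e_3$. Choose the orthonormal frame generically, so that:

- the $x_a$ have distinct heights in $(-1,1)$;
- $g(\pm e_3)\ne0$, and the top harmonic component of $g$ is nonzero at $e_3$;
- $dg(e_3)e_1\ne0$.

The second condition gives $\deg\bar g=\alpha$. The third gives $\overline{(x\cdot e_1)g}\ne0$, by Taylor expansion at $e_3$.

The map $J_3$ is injective on $C_\lambda$. Indeed, a polynomial in $z$ of degree at most $L$ that is critical at $n>L$ heights is constant. Moreover, $J_3C'$ lies in the kernel of the averaging map on $gP_{L-\alpha}$.

The image of this averaging map contains $z^i\bar g$ for $0\le i\le L-\alpha$, and it contains $\overline{(x\cdot e_1)g}$. The last polynomial is nonzero, vanishes at $z=\pm1$, and has degree at most $\alpha+1$. It is therefore not a multiple of $\bar g$. The rank is at least $L-\alpha+2$, which proves the bound. ∎

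For the largest relevant shells we use the moment map
$$
\mu:(S^2)^n\to P_L^*,\qquad \mu(X)f=\sum_af(x_a).
$$

**Lemma 3.5.** *Let $L\ge3$ and $n=3L-2$, or let $L=2$ and $n=4$. Then $\mu$ is an immersion outside a set of dimension less than $2n$. In the first case, the tuples satisfying (E2) also form a set of dimension less than $2n$.*

*Proof.* Let $\mathcal I$ be the set of pairs $(f,X)$ in which $f\in P_L$ is nonconstant and critical at every point of $X$. The part where $f$ has finitely many critical points has dimension at most $(L+1)^2$.

On the remaining part $\mathcal I_\infty$, (A3) gives $f=c+\gamma^2u$ with $1\le e=\deg\gamma\le L/2$. These polynomials depend on at most $(e+1)^2+(L-2e+1)^2$ parameters. Their codimension in $P_L$ is thus at least
$$
4e(L+1-e)-(e+1)^2 .
$$
This is concave in $e$, with endpoint values $4L-4$ and $(L+2)(3L-2)/4$. Both exceed $n$ for $L\ge3$, and both equal $n$ for $L=2$. Each such $f$ admits at most an $n$-dimensional family of tuples $X$. Hence $\dim\mathcal I\le(L+1)^2$, and $\dim\mathcal I_\infty<(L+1)^2$ when $L\ge3$.

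The polynomials critical on $X$ form a space of dimension $(L+1)^2-\operatorname{rank}d\mu_X$. If the rank were less than $2n$ on an open set, this space would contain nonconstant polynomials, and $\dim\mathcal I$ would exceed $(L+1)^2$. This proves the first claim.

Let $L\ge3$, and suppose that (E2) holds on an open set. After shrinking the set, $\mu$ is an immersion there and $Y=(y_a)$ depends smoothly on $X$. Differentiation gives $\operatorname{im}d\mu_X\subseteq\operatorname{im}d\mu_Y$, and the dimensions force equality. Every polynomial critical on $X$ is therefore critical on $Y$.

The part of $\mathcal I$ over this open set has dimension $(L+1)^2$, since $(L+1)^2-2n\ge2$. Outside $\mathcal I_\infty$, its projection to $P_L$ has finite fibers. The image therefore contains an open set. Each polynomial in that set has two disjoint sets of critical points with equal moments, contrary to Lemma A.1. ∎

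### 3.3. The codimension

**Theorem 3.6 (Exceptional shells).** *For all $L,n\ge1$, the set $\Omega_n$ has codimension at least $c_L$ in $\mathbb R^{3n}$.*

*Proof.* Divide the solutions according to their type and the value of $\alpha$. Let $d$ be the dimension of the resulting family of tuples $X$. Its cone has codimension $3n-1-d\ge n-1$. Since $X$ lies in the zero set of $g$,
$$
d\le n+\alpha(\alpha+2). \tag{3.4}
$$

For (E1) with $\alpha=1$, (3.3) and (3.4) give codimension at least $2n-4\ge4L$. For (E1) with $\alpha\ge2$, the codimension is at least $n-1\ge4L-1$.

For (E2) and (E3), we may assume $L+1\le n\le c_L$. It suffices to prove
$$
d\le3(n-L)+1. \tag{3.5}
$$
When $L\ge3$ and $n=3L-2$, this is Lemma 3.5. In every remaining case $n\le3L-3$.

*The case $\alpha=1$.* All points lie on a circle, and any vectors $v_a$ are tangent to it. On a fixed circle, the identity consists of $2L$ equations in $2n$ variables. Their Jacobian has full rank. Otherwise, a nonconstant trigonometric polynomial of degree at most $L$ would have a derivative with $2n>2L$ zeros, counted with multiplicity. Circles depend on three parameters, so $d\le2(n-L)+3$. This proves (3.5) for $n\ge L+2$.

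Let $n=L+1$. For (E3), a common scaling of the $v_a$ removes one parameter, so $d\le4$. For (E2), identify the circle with the complex unit circle. By Newton's identities, $X$ and $Y$ share their elementary symmetric functions $e_1,\dots,e_{n-1}$, and so differ in $e_n$. The identity $e_{n-k}=e_n\overline{e_k}$ then forces $e_1=\dots=e_{n-1}=0$. Thus $X$ is a regular polygon, as in [10], and again $d\le4$.

*The case $\alpha=2$.* Here $n\ge2L$, so $L\ge3$. For $n=2L$, Lemmas 3.3 and 3.4 give $d\le3L+1$, which is (3.5). For $n\ge2L+1$, (3.4) gives $d\le n+8$. This suffices except when $L=4$ and $n=9$, where we need $d\le16$.

In that case, the solutions with reducible $g$ have $d\le9+6$. Those for which $g$ has finitely many zeros have $d\le8$. For the others, $g$ is irreducible and vanishes on an arc. Since $\ell=18>16$, (A2) gives $I_4=gP_2$. By (A3), every $f\in C_\lambda$ has the form $c+c'g^2$. Lemma 3.3 with $m=1$ gives $d\le13$.

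*The case $\alpha\ge3$.* Lemma 3.2 forces $n=3L-3$, $\alpha=3$, and $L\ge4$. Lemmas 3.3 and 3.4 give $d\le5L-4\le6L-8$, which is (3.5). ∎

Lemma 5.1 will show that the bound is attained for every $L$.

## 4. Sobolev approximation by the BREMP

We first approximate the target by a network with unrestricted filters. We then switch off each aggregation near the exceptional shells. The modified network is computable from moments of degree at most $L$, and Theorem 3.6 makes the modification small.

### 4.1. Smooth recovery from moments

A *cluster* is a tuple $\omega=(x_a,h_a)_{a=1}^n$ with $0\le n<N$, distinct points $x_a\in\mathbb R^3\setminus\{0\}$, and vectors $h_a$ in a fixed feature space. Clusters of different sizes form separate components. A cluster is *regular* if no tuple of its positions lies in any $\Omega_{n'}$.

Let $\mathcal H$ be the span of the polynomials $|x|^{l+2q}Y_m^{(l)}(x/|x|)$ with $l\le L$ and $0\le q<2N$. Let $\Phi(\omega)$ collect the moments $\sum_af(x_a)(1,h_a)$ for $f$ in a basis of $\mathcal H$.

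**Lemma 4.1.** *Let $\mathcal C$ be a compact set of clusters. Let $w$ be a smooth permutation-invariant function of clusters that vanishes near every nonregular element of $\mathcal C$. Then $w=F\circ\Phi$ on $\mathcal C$ for some smooth $F$.*

*Proof.* Suppose that $\omega$ is regular and $\Phi(\omega')=\Phi(\omega)$. The two clusters occupy fewer than $2N$ spheres about the origin. Lagrange interpolation in $|x|^2$ isolates each sphere, so their angular moments of degree at most $L$ agree sphere by sphere. In particular, the populations agree. Different positions would give (E2) after deleting common points, and different features would then give (E1). Thus $\omega'$ is a permutation of $\omega$.

The map $\Phi$ is also an immersion at $\omega$. By Hermite interpolation, the value and radial derivative of an element of $\mathcal H$ can be prescribed in $P_L$ on each occupied sphere. Consider a vector in the kernel of $d\Phi$. Prescribing zero values and excluding (E1) shows that its radial components vanish. Excluding (E3) then removes its tangential components. Excluding (E1) again removes its feature components.

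Now fix $y\in\Phi(\mathcal C)$. If its fiber contains a regular cluster, the preceding steps give a smooth $F_y$ with $w=F_y\circ\Phi$ near the whole fiber. Otherwise $F_y=0$ has this property near the fiber in $\mathcal C$. By compactness, the identity holds on $\mathcal C\cap\Phi^{-1}(V_y)$ for a neighborhood $V_y$ of $y$. A partition of unity combines the $F_y$. ∎

### 4.2. Cutoff functions

Fix $s\ge0$ and $1<p<\infty$. For smooth functions and a compact set $K$, write $u_\nu\Rightarrow u$ if the $u_\nu$ are uniformly bounded on $K$, converge to $u$ in measure there, and satisfy
$$
\|D^i(u_\nu-u)\|_{L^{sp/i}(K)}\to0,\qquad1\le i\le s.
$$
This implies convergence in $\|\cdot\|_{s,p,K}$. By the chain rule, Hölder's inequality, and dominated convergence, it is preserved under smooth functions of finitely many sequences.

**Lemma 4.2.** *Let $A$ be a compact semialgebraic subset of a Euclidean space, of codimension at least $c\ge1$. If $sp\le c$, there are smooth functions $\eta_\nu$, each equal to $1$ near $A$, such that $\eta_\nu\Rightarrow0$ on every compact set.*

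*Proof.* The $t$-neighborhood of $A$ has volume $O(t^c)$ as $t\to0$ [21]. Mollification gives functions $0\le\zeta_k\le1$ that equal $1$ within distance $2^{-k-1}$ of $A$, vanish beyond distance $2^{-k}$, and satisfy $|D^i\zeta_k|\le C2^{ik}$. Set $\eta_\nu=\nu^{-1}\sum_{k=\nu+1}^{2\nu}\zeta_k$.

The supports of the $\eta_\nu$ have measure tending to zero. The derivatives of the summands are nonzero on disjoint sets. For $1\le i\le s$ and $q=sp/i>1$, we obtain
$$
\|D^i\eta_\nu\|_{L^q}^q\le C\nu^{-q}\sum_{k=\nu+1}^{2\nu}2^{k(sp-c)}\le C\nu^{1-q}\to0 .
$$
This proves the claim. ∎

### 4.3. Replacing unrestricted filters

For a family $u=(u_j)$ of functions on $\mathcal X_N$ and $\varphi\in C_c^\infty(B_{r_c})$, define the aggregate
$$
(A_\varphi u)_j=\sum_{k\ne j}\varphi(\Delta_{jk})u_k .
$$
Let $\mathcal B_0$ consist of the functions of $z_j$. Let $\mathcal B_{t+1}$ consist of the smooth functions of finitely many elements of $\mathcal B_t$ and their aggregates, with the same function used at every atom. No rotation invariance is required.

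**Lemma 4.3.** *Let $\varepsilon\in\mathcal F^s_{R_c}$, and let $K$ be a compact set of covered configurations. Then $(\varepsilon_j)$ lies in the $C^s(K)$ closure of $\mathcal B_T$.*

*Proof.* The functions $\varepsilon_j(\tau\boldsymbol r)$ converge to $\varepsilon_j$ in $C^s(K)$ as $\tau\downarrow1$. We may therefore assume that the range of $\varepsilon$ is smaller than some $R'<R_c$. By compactness, there are $r'<r_c$ and a compact neighborhood $K'$ of $K$ on which atoms within distance $R'$ are joined by at most $T$ steps of length at most $r'$. Let $r_0>0$ be smaller than all interatomic distances on $K'$.

Choose a nonnegative $w\in C_c^\infty(B_{r_c})$ equal to $1$ on $B_{r'}$. Let $W_{jk}$ be the sum, over walks from $j$ to $k$ with $1$ to $T$ steps, of the product of $w$ over the steps. Then $W_{jk}\ge1$ on $K'$ whenever $0<r_{jk}\le R'$. For a type $z$, set
$$
S_{\varphi,j}=\sum_{k:\,z_k=z}W_{jk}\,\varphi(\Delta_{jk}).
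$$
If $\varphi$ is a polynomial, expanding it in the steps of the walk shows that $S_\varphi\in\mathcal B_T$. Polynomial approximation puts $S_\varphi$ in the closure of $\mathcal B_T$ for every smooth $\varphi$. This closure is stable under smooth functions.

Suppose that $\varphi$ has compact support in $B_{R'}\setminus\{0\}$ of diameter less than $r_0$. Choose $\tilde\varphi$ with the same property and equal to $1$ on $\operatorname{supp}\varphi$. At most one atom lies in its support. If $G$ is smooth and $G(t)=1/t$ for $t\ge1$, then
$$
\sum_{k:\,z_k=z}\varphi(\Delta_{jk})=S_{\varphi,j}\,G(S_{\tilde\varphi,j})\qquad\text{on }K'. \tag{4.1}
$$

Finally, inclusion–exclusion writes $\varepsilon_j$ as a finite sum over tuples of distinct neighbors. The summand for $n$ neighbors of given types is a $C^s$ function of their displacements and vanishes when one of them is out of range. We may cut it off near collisions without changing $\varepsilon_j$ on $K'$. It then has compact support among the distinct tuples in $(B_{R'}\setminus\{0\})^n$.

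Such a function is a $C^s$ limit of sums of products $\varphi_1(x_1)\cdots\varphi_n(x_n)$ whose factors have small, pairwise disjoint supports. For each product, the sum over neighbor tuples factors into sums of the form (4.1). ∎

Fix a compact set $K\subset\mathcal X_N$ and a compact neighborhood $K'\subset\mathcal X_N$. Let $\mathcal A_t$ consist of the smooth families that agree on $K'$ with $F(h_j^{[t]})$. Here $F$ is smooth, and $h^{[t]}$ is a $t$-layer BREMP feature with filter degree at most $L$ and radial functions in $C_c^\infty(0,r_c)$. We always include a constant channel in the embedding.

**Proposition 4.4.** *If $sp\le c_L$, then every $u\in\mathcal B_t$ admits a sequence $u^\nu\in\mathcal A_t$ with $u_j^\nu\Rightarrow u_j$ on $K$ for every $j$.*

*Proof.* We have $\mathcal A_0=\mathcal B_0$. By (B1), $\mathcal A_t$ is stable under smooth functions and is contained in $\mathcal A_{t+1}$. By induction, it suffices to approximate $A_\varphi u$, given $u^\nu\in\mathcal A_t$ with $u^\nu\Rightarrow u$.

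We first locate a radial gap, so that no atom contributes only partly to the moments. Choose $r''<r_c$ with $\operatorname{supp}\varphi\subset B_{r''}$, and $N$ disjoint closed intervals $\Gamma_i\subset(r'',r_c)$ of positive length. Choose nonnegative $b_i\in C_c^\infty(0,r_c)$ with disjoint supports and $b_i=1$ on $\Gamma_i$. For each $j$, at least one of the sums $n_{ij}=\sum_{k\ne j}b_i(r_{jk})$ vanishes.

Take a smooth $\zeta\ge0$ with $\zeta(0)=1$ and $\zeta=0$ on $[1/2,\infty)$. The functions
$$
\pi_{ij}=\zeta(n_{ij})\Big/\sum_{i'}\zeta(n_{i'j})
$$
belong to $\mathcal A_{t+1}$ and sum to one over $i$.

Let $0<r_0<r''$ be smaller than all distances on $K'$. Choose $R_i\in C_c^\infty(0,r_c)$ equal to $1$ from $r_0$ to the left end of $\Gamma_i$, and equal to $0$ beyond its right end. For each $n<N$, apply Lemma 4.2 to the closure of the part of $\Omega_n$ with radius at most $r_c$. Theorem 3.6 permits this. Denote the resulting functions by $\eta_{n,\nu}$ and set
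$$
\psi_{ij}^\nu=\prod_{n=1}^{N-1}\ \prod_{k_1,\dots,k_n}\Bigl(1-\eta_{n,\nu}(\Delta_{jk_1},\dots,\Delta_{jk_n})\prod_{a=1}^nR_i(r_{jk_a})\Bigr),
$$
where $k_1,\dots,k_n$ are distinct and different from $j$. The displacements in each factor are part of a linear coordinate system on $\mathbb R^{3N}$. Fubini's theorem therefore gives $\psi_{ij}^\nu\Rightarrow1$. Consequently,
$$
v_j^\nu:=\sum_i\pi_{ij}\,\psi_{ij}^\nu\,(A_\varphi u^\nu)_j\ \Rightarrow\ (A_\varphi u)_j .
$$

It remains to show that $v^\nu\in\mathcal A_{t+1}$. Write $u_k^\nu=F(h_k)$ on $K'$ and fix $i$. Where $n_{ij}\le1/2$, no distance $r_{jk}$ lies in $\Gamma_i$. The pairs $(\Delta_{jk},h_k)$ with $r_{jk}$ below $\Gamma_i$ then form a cluster $\omega$. These clusters range over a compact set as $j$ and the configuration in $K'$ vary. By (B1), one further layer with radial functions $R_i(r)r^{l+2q}$ computes $\Phi(\omega)$.

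On this set, $\psi_{ij}^\nu(A_\varphi u^\nu)_j$ is a smooth symmetric function of $\omega$ that vanishes near nonregular clusters. Lemma 4.1 expresses it as a smooth function of $\Phi(\omega)$. After multiplication by $\pi_{ij}$, the identity holds on all of $K'$. ∎

**Theorem 4.5 (Sobolev approximation).** *Let $T,L\ge1$, $0<r_c\le R_c$, $1<p<\infty$, and $sp\le c_L$. Let $\varepsilon\in\mathcal F^s_{R_c}$, let $K$ be a compact set of covered configurations, and let $\delta>0$. There is a smooth $T$-layer BREMP with filter degree at most $L$ and feature degree at most $TL$ such that*
$$
\|\varepsilon_{\theta,j}-\varepsilon_j\|_{s,p,K}<\delta\qquad\text{for every atom }j.
$$

*Proof.* Enlarge $K$ to make it rotation invariant. By Lemma 4.3 and Proposition 4.4, some $F(h_j^{[T]})$ with smooth $F$ has error less than $\delta$ for every $j$. Each layer raises the feature degree by at most $L$. Approximating $F$ in $C^s$ on a ball containing the features, we may take it to be a polynomial.

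Replace $F$ by its average over $SO(3)$. The features are equivariant, while the target and the norm are invariant. Minkowski's inequality shows that the error does not increase. By (B2), a bilinear readout realizes the averaged polynomial. ∎

## 5. Sharpness of the threshold

We construct ambiguous shells of codimension exactly $c_L$ and place them at the edge of the receptive field.

**Lemma 5.1.** *Let $n=L+1$ if $L\ne2$, and let $n=4$ if $L=2$. For every open cap $U\subset S^2$, there are a manifold $\mathcal S\subset U^n$ of dimension $3n-1-c_L$ and a smooth embedding $\tau:\mathcal S\to U^n$ with the following property. For each $X\in\mathcal S$, the tuples $X$ and $\tau X$ list different $n$-point sets, and $\mu(X)=\mu(\tau X)$.*

*Proof.* For $L\ne2$, take a small open part of the four-dimensional manifold of regular $n$-gons on circles inside $U$. Let $\tau$ turn each polygon through $\pi/n$ along its circle. For $f\in P_L$, the average over either polygon equals the average over the circle.

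Let $L=2$. By Lemma 3.5, a generic quadruple $X$ is noncoplanar and has injective $d\mu_X$. Let $b$ be its centroid and set
$$
A=\Bigl(\sum_a(x_a-b)(x_a-b)^\top\Bigr)^{1/2}.
$$
The unordered quadruples in $\mathbb R^3$ with the same moments of degree at most two are the sets $b+AV$, where $\sum v_a=0$ and $\sum v_av_a^\top=\mathrm{Id}$. Such a $V$ is a centered regular tetrahedron of fixed size. These tetrahedra form a compact three-manifold $\mathcal M$ without boundary.

Let $o(V)$ be the circumcenter of $b+AV$. The squared norms of its vertices sum to $4$, so $b+AV$ lies on $S^2$ exactly when $o(V)=0$. At the point representing $X$, a vector in the kernel of $do$ gives velocities tangent to $S^2$ that preserve the moments. Hence $do$ is invertible there.

The smooth map $o:\mathcal M\to\mathbb R^3$ is not onto, so its degree modulo two is zero [13]. It therefore has a second zero. This gives a quadruple $Y\ne X$ on $S^2$ with $\mu(Y)=\mu(X)$.

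For the center $e$ of $U$, equality of first moments gives $\sum|y_a-e|^2=\sum|x_a-e|^2$. Thus $Y$ lies in $U$ when $X$ is close enough to $e$. On a suitable open set $\mathcal S$, semialgebraic choice gives a smooth selection $Y=\tau X$. The identity $d\mu_Y\,d\tau=d\mu_X$ makes $d\tau$ invertible, and we shrink $\mathcal S$ to obtain an embedding. ∎

**Theorem 5.2 (Error floor).** *Suppose that $T=1$ and $R_c=r_c$, or that $T\ge2$ and $r_c<R_c\le Tr_c$. Let $L\ge1$, $1<p<\infty$, and $sp>c_L$, and take $n$ from Lemma 5.1. There are a smooth three-body energy of range $R_c$, a compact set $K$ of covered configurations of $2T+n$ identical atoms, and $\delta>0$ such that*
$$
\|D^s(E_\theta-E)\|_{L^p(K)}\ge\delta
$$
*for every $T$-layer network of input degree at most $L$.*

*Proof.* Scale so that $r_c=1$.

*The chain.* We choose points $q_{-T},\dots,q_T$ with distances $|q_i-q_k|=d(|i-k|)$ satisfying
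$$
d(1)<1,\qquad d(k)>1\ \ (k\ge2),\qquad d(T)<R_c,\qquad d(k)>R_c\ \ (k>T). \tag{5.1}
$$
For $T=1$, take collinear points with spacing $3/4$. For $T\ge2$, choose $H$ with $\max\{1,TR_c/(T+1)\}<H<R_c$, and take the helix
$$
q_k=\bigl(b\cos(2\pi k/T),\ b\sin(2\pi k/T),\ kH/T\bigr).
$$
Then $d(k)^2=(kH/T)^2+4b^2\sin^2(\pi k/T)$. Since $H<T$, some $b>0$ gives $d(1)=1$. The other conditions in (5.1) hold strictly for this $b$, so a slight decrease of $b$ gives all four.

Replace $q_T$ by $n$ nearby atoms, and allow all positions to vary slightly. The neighbor graph is a path with these $n$ atoms attached at one end. Every such configuration is covered, by (5.1). Write a configuration as $(\sigma,\xi)$, where $\xi$ is the position of chain atom $-T$ and $\sigma$ collects the other positions.

Let $\Sigma$ be the manifold of those $\sigma$ for which the $n$ end atoms have displacements $\rho X$ from chain atom $T-1$, with $X\in\mathcal S$. We use Lemma 5.1 in a small cap about the direction of $q_T-q_{T-1}$. Then $\Sigma$ has codimension $c_L$. Replacing $X$ by $\tau X$ defines an embedding of $\Sigma$, also denoted by $\tau$.

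Fix $\sigma_0\in\Sigma$. Choose small disjoint closed balls $U_1,U_2$ about $\sigma_0,\tau\sigma_0$, and a small closed ball $V$ about $q_{-T}$. Set $K=(U_1\cup U_2)\times V$. For $\sigma$ in a small compact neighborhood $\Sigma_0$ of $\sigma_0$ in $\Sigma$, and $\xi,\xi'\in V$, define
$$
\Lambda u(\sigma,\xi,\xi')=u(\sigma,\xi)-u(\tau\sigma,\xi)-u(\sigma,\xi')+u(\tau\sigma,\xi').
$$

*Every network has $\Lambda E_\theta=0$.* Compare $(\sigma,\xi)$ with $(\tau\sigma,\xi)$. The first-layer features of all chain atoms agree. For atom $T-1$, this follows from equality of the moments. Induction shows that the layer-$t$ features of chain atom $i$ agree whenever $i+t\le T$. The energies of the atoms $i\le0$ are therefore unchanged by $\tau$. All other atoms are more than $T$ edges from atom $-T$, so their energies do not depend on $\xi$. Thus $\Lambda$ annihilates every atomic energy.

*The trace estimate.* Since $sp>c_L$, the space $W^{s,p}$ of a $c_L$-dimensional ball embeds in the bounded continuous functions. Apply this on slices transverse to $\Sigma$ and $\tau\Sigma$, and integrate over the remaining variables. This gives
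$$
\|\Lambda u\|_{L^p(\Sigma_0\times V\times V)}\le C\|u\|_{s,p,K}.
$$
Let $\mathcal Q$ be the finite-dimensional space of functions that are polynomials of degree less than $s$ on each convex set $U_i\times V$. Poincaré's inequality, applied to $u=E-E_\theta$, yields
$$
\operatorname{dist}_{L^p}(\Lambda E,\Lambda\mathcal Q)\le C'\|D^s(E-E_\theta)\|_{L^p(K)}. \tag{5.2}
$$

*The target.* For $\vartheta\in C_c^\infty((0,R_c)^2\times(0,\infty))$, let
$$
\varepsilon_j=\sum_{k\ne k'}\vartheta(r_{jk},r_{jk'},r_{kk'}),
$$
where $k,k'\ne j$. A term can contribute to $\Lambda E$ only if it involves atom $-T$ and one of the $n$ end atoms. By (5.1), its center must be chain atom $0$, whose position in $\sigma_0$ we call $o$.

Choose an end position $x$ of $\sigma_0$ that does not occur in $\tau\sigma_0$, and generic $\xi,\xi'$ in the interior of $V$. The triple $(|\xi-o|,|x-o|,|\xi-x|)$ differs from the arguments of all other contributing terms. If $\vartheta$ is supported close to this triple, then $\Lambda E$ reduces to that single term near $(\sigma_0,\xi,\xi')$.

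As $\vartheta$ varies, the functions $\Lambda E$ therefore span an infinite-dimensional space. Choose $\vartheta$ with $\Lambda E\notin\Lambda\mathcal Q$. The left side of (5.2) is then positive and independent of the network. ∎

**Corollary 5.3 (Sharp filter degree).** *Under the cutoff assumptions of Theorem 5.2, the $T$-layer BREMPs of filter degree at most $L\ge1$ are $W^{s,p}$-universal, for $1<p<\infty$, if and only if $sp\le c_L$. The least sufficient degree is*
$$
L=\Bigl\lceil\frac{sp+2}{3}\Bigr\rceil,
$$
*except that it is $3$ when $3<sp\le4$.*

*Proof.* Combine Theorems 4.5 and 5.2. Degree zero fails already for $s=0$. To see this, use the preceding proof with $n=1$ and a small rotation $\tau$ of the last bond. Then $\Sigma$ is open, and $\Lambda$ is bounded on $L^p(K)$. ∎

**Remark 5.4 (An explicit target).** For $s=1$, we have $\Lambda\mathcal Q=0$, so every target with $\Lambda E\ne0$ has a force error floor. For $T=L=1$, an example is the Stillinger–Weber angular term $w(r_{jk})w(r_{jk'})(\cos\theta_{kjk'}+1/3)^2$, with $w>0$ below the cutoff [18]. For a pair of directions $b\pm u$ and a third direction $e$, its angular sum is $2(b\cdot e+1/3)^2+2(u\cdot e)^2$. Turning $u$ through a right angle about $b$ changes this by a nonconstant function of $e$.

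## 6. Discussion and perspective

For mean errors, the required filter degree is set by the product $sp$ and not by the shell multiplicity. In mean square, the least degrees are as follows.

| Derivatives of the energy | 0 | 1 (forces) | 2 (Hessians) | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| Least filter degree | 1 | 2 | 3 | 3 | 4 | 4 | 5 |

Theorem 4.5 applies to every distribution with a bounded density supported on a compact set of covered configurations. Theorem 5.2 applies to every distribution whose density is bounded below on the constructed set $K$. Samples from these distributions almost surely have shell multiplicity one. The floor concerns the total energy, so it cannot be avoided by redistributing energy among atoms.

Definition 2.2 includes convolutional architectures such as NequIP [2] and MACE [6]. It also includes DPA4 with the type-only embedding of [14], taking $L=l_{\max}$. Its first messages are harmonics of the bond direction weighted by functions of distances and types, and its attention denominator is a moment of degree zero. We have not transferred the positive result to DPA4.

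As in [14], the widths and the readout are unrestricted, and no approximation rates are obtained. The lower bound uses atoms that lie within the physical range and exactly $T$ edges away. It does not apply to classes of configurations that are already covered at a smaller depth. Sharp Sobolev thresholds for such classes, and the endpoint $p=1$, are not treated here.

## Appendix A. Critical points of a generic polynomial

**Lemma A.1.** *Let $L\ge3$. No nonempty open subset of $P_L$ consists of polynomials whose critical points satisfy a relation*
$$
\sum_x\sigma_x\,\phi(x)=0\qquad\text{for all }\phi\in P_L, \tag{A.1}
$$
*where the sum is finite and the coefficients $\sigma_x\in\{0,\pm1\}$ are not all zero.*

*Proof.* A generic complex polynomial of degree $L$ has $2(L^2-L+1)$ critical points on the complex affine sphere. This is the formula of Nie and Ranestad [15] for one quadratic constraint in three variables. It applies because a generic affine quadric is affinely equivalent to the sphere over $\mathbb C$.

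Over a Zariski open set $\mathcal U\subset P_L\otimes\mathbb C$, these critical points form an unramified covering. The product of the left sides of (A.1) over all nonzero coefficient vectors is then a holomorphic function of $(f,\phi)$ on the connected set $\mathcal U\times(P_L\otimes\mathbb C)$.

Suppose the lemma fails. This product vanishes on an open set of real arguments, and hence identically. For every $f\in\mathcal U$, one of its linear factors therefore vanishes for all $\phi$.

Use coordinates $(w,z)\in\mathbb C\times\mathbb R$ on the real sphere. Choose $-1<t_1<\dots<t_{L-1}<1$ and a polynomial $\psi$ with $\psi'(z)=\prod_a(z-t_a)$. For small $\eta\ne0$, the polynomial
$$
f_\eta=\psi(z)+\eta\operatorname{Re}w^L
$$
has nondegenerate critical points at the two poles and near the points
$$
x_{ak}=\Bigl(\sqrt{1-t_a^2}\,e^{i\pi k/L},\ t_a\Bigr),\qquad1\le a<L,\quad0\le k<2L .
$$
Their number is $2+2L(L-1)$, so their perturbations are all the critical points of any nearby $f\in\mathcal U$. There are finitely many coefficient vectors. Letting $f\to f_\eta$ and then $\eta\to0$, we obtain a relation (A.1) on the poles and the $x_{ak}$.

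By Baire's theorem, one coefficient vector works for an open set of $(t_a)$. Differentiate the relation with respect to $t_a$, using $\phi=z$, $w^m$, and $\bar w^m$ for $1\le m\le L$. This gives
$$
\sum_{k=0}^{2L-1}\sigma_{ak}e^{i\pi mk/L}=0,\qquad|m|\le L .
$$
Fourier inversion gives $\sigma_{ak}=0$ for all $a,k$. The choices $\phi=1$ and $\phi=z$ then remove the coefficients of the poles, a contradiction. ∎
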